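# Lexicographic Bandits with Adversarial Corruptions and No Trade-off Parameter: Problem-dependent Regret and a General Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers bandits with finitely many arms and lexicographically ordered objectives, in which an adversary who does not see the current action corrupts the rewards with a total budget $C$. Xue *et al.* [2025a] proved problem-dependent regret bounds given an upper bound on a trade-off parameter, and left open whether this input can be removed. We determine the cost of removing it, for expected regret with instance-dependent constants.

First, for any nondecreasing $g\to\infty$, however slow, we give an algorithm that knows neither the trade-off parameter, nor $C$, nor the horizon $T$. Its regret on every objective is $O(\ln T+C)$ if no suboptimal arm ties with the optimal arm on the first objective, and $O(g(T)\ln T+g(C)C)$ otherwise. Second, with two or more objectives and Gaussian noise, neither factor $g$ can be dropped, although the second disappears when $C$ is known. Finally, we treat an arbitrary rule for declaring arms optimal, on an arbitrary set of bounded mean rewards, with regret counted as the number of suboptimal pulls. We give necessary and sufficient topological conditions for sublinear regret, for logarithmic regret, for a linear corruption penalty, and for the rate $\ln T+C$.

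## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly selects one of $K$ arms and observes a noisy reward. Often the reward has $M$ components of unequal importance. A treatment, for instance, may be judged on safety first, with efficacy deciding among equally safe treatments. Lexicographic bandits model such priorities [Hüyük and Tekin, 2021].

The work closest to ours is by Xue *et al.* [2025a], who let an adversary corrupt the rewards with budget $C$. They measure the regret on objective $i$ by
$$R^i(T)=\sum_{t=1}^T\Delta^i(a_t),$$
where $\Delta^i(a)$ is the gap on that objective between the lexicographically optimal arm and arm $a$. On a fixed instance, they obtain $O(\ln T+C)$ with high probability when $C$ is known, and $O((1+C)\ln^2T)$ when it is not.

Both of their algorithms need a number $\lambda\ge\lambda_0$, where $\lambda_0$ measures how much a lower objective can gain per unit lost on higher ones. This leaves three questions. (1) What problem-dependent regret is possible without $\lambda$? (2) Does ignorance of $\lambda$ interact with ignorance of $C$? (3) Which property of a multi-objective problem makes the rate $\ln T+C$ possible at all?

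We answer these questions for means in $[0,1]$, sub-Gaussian noise and expected regret, with constants that may depend on the instance. Call an instance *tied* if a suboptimal arm matches the optimal arm on the first objective. Let $g$ be any nondecreasing function tending to infinity. Our contributions are the following.

- Without $\lambda$, $C$ or $T$, one algorithm has regret $O(\ln T+C)$ on untied instances and $O(g(T)\ln T+g(C)C)$ on tied instances, for every objective and any $M$. The bound includes an instance-dependent burn-in time. If $C$ is known, $g(C)C$ improves to $C$.
- Both factors are necessary under Gaussian noise, on every tied instance whose best first-objective mean is below 1. An algorithm with subpolynomial regret on all uncorrupted instances makes $\omega(\ln T)$ suboptimal pulls there. If it is not told $C$, a budget of $o(T)$ forces linear regret.
- We classify all optimality rules on finitely many arms, with regret counted as suboptimal pulls. A problem is learnable exactly when it has a topological object that we call a certificate. A linear corruption penalty is possible exactly when the certificate can be chosen *closed*, and logarithmic regret exactly when it can be chosen *wide*. The rate $\ln T+C$ is possible exactly when one certificate is both.

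## 2 Related Work

We review the two lines of work that meet in this problem, and then the sources of our techniques.

### 2.1 Corruption-tolerant Bandits

Lykouris *et al.* [2018] introduced the corruption model, and Gupta *et al.* [2019] made the penalty additive. Zimmert and Seldin [2021] combined logarithmic regret with robustness to an unknown budget. Jin and Zhou [2026] attain the Lai–Robbins constant together with an $O(C)$ penalty for Gaussian rewards. All these results concern scalar rewards, where the expected regret $O(\ln T+C)$ requires no knowledge of $C$. This fails for lexicographic rewards.

### 2.2 Multi-objective Bandits

Hüyük and Tekin [2021] gave a prior-free algorithm with priority-based regret $\widetilde O((KT)^{2/3})$. Xue *et al.* [2025b] removed the trade-off parameter for two-objective Lipschitz bandits, with polynomial regret. Xue *et al.* [2025c] obtained problem-dependent bounds without corruption, given either $\lambda$ or the number of arms that are optimal up to each objective. We know of no earlier nearly logarithmic bound that covers all lexicographic instances without such information.

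### 2.3 Topological Criteria and Techniques

Following Cover [1973], Dembo and Peres [1994] related consistent hypothesis testing to $F_\sigma$ sets; see Boeken *et al.* [2026] for recent extensions. Our learnability criterion is a bandit version of theirs, with several correct answers allowed. Kleinberg and Slivkins [2010] found a topological dichotomy for Lipschitz bandits with infinitely many arms, including problems where every rate $\omega(\ln T)$ is attainable but $\ln T$ is not. Here that behavior occurs with two arms and has a counterpart in $C$.

Wide certificates are a coarse, semicontinuous form of the constraints of Graves and Lai [1997]. Our budget-dependent method uses the estimate, test and fall back pattern of Lattimore and Szepesvári [2017] and Dong and Ma [2023]. Our budget-free method uses a biased random walk in the spirit of Feige *et al.* [1994]. One of our converses finds a time window with little exploration, as does the lower bound of Lykouris *et al.* [2018].

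## 3 Preliminaries

Let $K\ge2$ and $Q=[0,1]^{K\times M}$. For $x\in Q$, the row $x(a)=(x^1(a),\dots,x^M(a))$ lists the means of arm $a$. Distances use the maximum norm $\|\cdot\|$, with $\operatorname{dist}(x,\emptyset)=1$. On an instance $\mu\in Q$, round $t$ proceeds as follows.

1. The environment draws a reward matrix $r_t$ with mean $\mu$, independently of the past. Each entry is 1-sub-Gaussian.
2. The adversary sees $r_t$ and the entire past, and replaces $r_t$ by $\tilde r_t$, where $c_t=\|\tilde r_t-r_t\|\le1$.
3. The agent picks $a_t$ using fresh randomness and observes $\tilde r_t(a_t)$.

The budget is $C$ if $\sum_{t\le T}c_t\le C$. Xue *et al.* [2025a] bound each objective separately, and the two budgets differ by at most a factor $M$. *Gaussian noise* means independent $\mathcal N(0,1)$ noise in every entry.

**Definition 1 (Problem).** A problem consists of a set $\Theta\subseteq Q$ and a nonempty set $A_*(\mu)\subseteq[K]$ of optimal arms for each $\mu\in\Theta$. Let $W_a=\{\mu\in\Theta:a\notin A_*(\mu)\}$. Let $N_a(T)$ count the pulls of $a$, and let $N(T)=\sum_{a\notin A_*(\mu)}N_a(T)$.

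**Definition 2 (Lexicographic Problem).** Here $\Theta=Q$, and $A_*(\mu)$ consists of the arms whose rows are lexicographically largest. For such an arm $a_*$, let $\Delta^i(a)=\mu^i(a_*)-\mu^i(a)$. The *decisive gap* of a suboptimal arm is its first nonzero $\Delta^i(a)$. Over suboptimal arms, let $D$ be the smallest decisive gap and $\Delta_{\min}$ the smallest $\Delta^1(a)$; both equal 1 if all arms are optimal. The instance is *tied* if $\Delta_{\min}=0$.

The trade-off parameter $\lambda_0$ is the least $\lambda\ge0$ such that
$$-\Delta^i(a)\le\lambda\max_{j<i}\Delta^j(a)\qquad\text{for all }a\text{ and }i\ge2. \tag{1}$$

**Definition 3 (Attainable Rate).** A rate $f(T,C)$ is attainable if some algorithm that is not given $C$ has the following property. For each $\mu\in\Theta$ there is $c(\mu)<\infty$ such that $\mathbb EN(T)\le c(\mu)f(T,C)$ for all $T\ge2$ and $C\ge0$, all admissible noise, and all adversaries with budget $C$.

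In the lexicographic problem, a rate for $N$ is the same as a simultaneous rate for all $R^i$. Indeed, $R^i(T)\le N(T)$. Conversely, for small $\eta>0$ every suboptimal arm has $\sum_i\eta^i\Delta^i(a)>0$, so $N(T)\le c(\mu)\sum_i\eta^iR^i(T)$.

A function $g:[0,\infty)\to[1,\infty)$ is *slow* if it is nondecreasing and unbounded. A *cost* is a function $w:[K]\to[0,1]$ that vanishes on $A_*(\mu)$. The cost $w=\max\{\Delta^i,0\}$ bounds $R^i$. For radii $u=(u_1,\dots,u_K)$, write
$$\operatorname{Box}(x;u)=\{y\in Q:\|y(a)-x(a)\|\le u_a\text{ for all }a\}.$$
In Theorems 2–4 and Corollary 1, $O(\cdot)$ hides only absolute constants. Proofs are in the appendix.

## 4 Scenarios in Which the Trade-off Parameter Matters

Consider two arms with means $(\frac12,1)$ and $(\frac12,0)$. The first is optimal and $\lambda_0=0$. If the first mean of the second arm rises by $\varepsilon$, that arm becomes optimal and $\lambda_0=1/\varepsilon$. An agent who knows $\lambda$ can ignore these neighbors once $\varepsilon<1/\lambda$. This suggests a question:

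*Can an agent who must also handle these neighbors keep the rate $\ln T+C$?*

It cannot, and the obstruction is not special to this example.

**Theorem 1.** *Consider the lexicographic problem with Gaussian noise. Let $\mu^1(a_*)<1$, and let $a$ be suboptimal at $\mu$.*

*(a) If $\mathbb EN(T)\le T^{o(1)}$ on every uncorrupted instance, then on the uncorrupted instance $\mu$,*
$$\liminf_{T\to\infty}\frac{\mathbb EN_a(T)}{\ln T}\ge\frac2{\Delta^1(a)^2},$$
*which is infinite if $\Delta^1(a)=0$.*

*(b) If the algorithm is not given $C$ and $\mathbb EN(T)=o(T)$ on every uncorrupted instance, then oblivious adversaries with budgets $(\Delta^1(a)+o(1))T$ force $\mathbb EN_a(T)=(1-o(1))T$ on $\mu$.*

**Remark 1.** On a tied instance, part (b) gives linear regret on a lower objective from a sublinear budget. The attack changes one coordinate of one arm.

**Remark 2.** The same attack shows that robustness forces a burn-in. Suppose that, at horizon $T$, an algorithm guarantees $\mathbb EN(T)\le T/4+\gamma C$ for all $C$ in the example above. For $\varepsilon<\min\{1/(4\gamma),1/2\}$, a budget of $\varepsilon T$ simulates the neighbor with $D=\varepsilon$. On that uncorrupted neighbor, the algorithm therefore wastes more than half of its rounds in expectation.

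## 5 Algorithms

We first present a method that knows $C$, and then one that does not. Both access the problem through the following object.

**Definition 4 (Screen).** A screen of resolution $\tau\in(0,\frac12]$ consists of closed sets $F_1,\dots,F_K\subseteq Q$ with empty intersection and $(1/\tau)$-Lipschitz radii $q_1,\dots,q_K:Q\to[\tau,2]$. It *fits* $\mu$ with margin $\rho\in[0,1]$ if

- (F1) for each suboptimal arm $a$, the set $F_a$ contains every $y\in Q$ with $\|y-\mu\|\le\rho$;
- (F2) some arm $b$ satisfies $F_b\cap\operatorname{Box}(\mu;q(\mu))=\emptyset$.

A *ladder* is a sequence of screens $S_1,S_2,\dots$ with resolutions $\tau_m=2^{-m}$ and radii that are nonincreasing in $m$.

Thus $F_a$ is the set of means at which arm $a$ is rejected, and $q_a$ is the precision to which arm $a$ must be estimated. The *lexicographic screen* is
$$q_a(x)=\tau+\tfrac12\Big(\max_{a'}x^1(a')-x^1(a)\Big),$$
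$$F_a=\{y\in Q:\text{for some }a',i,\ \ y^j(a')\ge y^j(a)\text{ for all }j<i\text{ and }y^i(a')\ge y^i(a)+3\tau\}.$$

**Lemma 1.** *The lexicographic screen fits $\mu$ with margin $\Delta_{\min}/4$ whenever $6\tau\le D$.*

Both methods use two subroutines.

- $\operatorname{Probe}(B,d,n)$ runs for $B\ge\sum_an_a$ rounds. In each round it probes arm $a$ with probability $n_a/B$, and plays the default arm $d$ with the remaining probability. It returns $\hat\mu\in Q$, where $\hat\mu(a)$ is the sum of the rewards seen in probes of $a$, divided by $n_a$ and clipped to $[0,1]^M$.
- $\operatorname{Endorse}(\hat\mu,u)$ returns $\{a:F_a\cap\operatorname{Box}(\hat\mu;u)=\emptyset\}$.

For the lexicographic screen, each $F_a$ is a union of at most $KM$ polytopes, so endorsements and distances to $F_a$ are computable in polynomial time.

### 5.1 Budget-dependent Method: Audit-KB

If $C$ is known, probes can be spread so thinly that corruption hardly moves the estimates. Audit-KB takes a ladder and a nondecreasing, unbounded sequence of integers $1\le m(k)\le1+k/8$. Epoch $k$ uses the screen $S_{m(k)}$, with resolution $\tau$, and the numbers
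$$\ell_k=192\big(2^{k+2}+\ln(3KM)\big),\qquad B_k=\big\lceil16K\ell_k\tau^{-2}(C+1)2^{2^k}\big\rceil.$$

**Algorithm 1** Audit-KB

```
Choose any arm d
for k = 1, 2, ... do
    x = Probe(B_k, d, n) with n_a = ℓ_k
    u_a = q_a(x)/4 and n_a = ℓ_k/u_a² for all a
    E = Endorse(Probe(B_k, d, n), u)
    if E is empty then
        u_a = τ/4 and n_a = ℓ_k/u_a² for all a
        E = Endorse(Probe(B_k, d, n), u)
    else play d for B_k rounds
    if E is nonempty then let d be any arm of E
```

**Theorem 2.** *Suppose that all but finitely many screens of the ladder fit $\mu$, and that Audit-KB is given a valid budget $C$. For every cost $w$ and $T\ge2$,*
$$\mathbb E\sum_{t=1}^Tw(a_t)\le O\Big(\ln(KM)\sum_a\frac{w(a)\ln T}{q_a(\mu)^2}\Big)+c(\mu)(C+1).$$
*Here $q$ belongs to the screen in force at round $T$, and $c(\mu)$ is independent of $T$ and $C$.*

**Remark 3.** Given a slow $g$, choose $m(k)$ with $4^{m(k)-1}\le g(2^{2^{k-1}})$. Epoch $k\ge2$ starts after round $2^{2^{k-1}}$, so $\tau^{-2}\le4g(T)$ at every round $T$. By Lemma 1, Audit-KB then has rate $g(T)\ln T+C$ on all lexicographic instances, and $\ln T+C$ on untied ones.

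### 5.2 Budget-free Method: Audit-UB

Without $C$, no block length is known to be safe. Audit-UB therefore keeps a score for each arm and runs a sequence of blocks called *audits*. An endorsed arm gains a point and every other arm loses one. The length of an audit doubles with each point of the top score, once that score passes a threshold.

Each audit needs only constant confidence, because the scores correct occasional errors. The score of an optimal arm drifts upward, so about $\ln T$ audits cover the horizon. To prolong the lead of a suboptimal arm, the adversary must pay in proportion to the length of the current audit.

For a fixed screen, put $L=192\ln(18KM)$. Let $P$ be the least power of two such that
$$P\ge16KL/\tau^2,\qquad 3KM\exp\big(-P\tau^4/(768K)\big)\le P^{-6}. \tag{2}$$
Then $P=O(K\tau^{-4}\ln(KM/\tau))$.

**Algorithm 2** Audit-UB with one screen

```
Set z(a) = 0 for all a, and choose any reserve arm d
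for k = 0, 1, 2, ... do
    J = max_a z(a)
    if 2^J ≤ P^5 then                          (cautious audit)
        B = P^4, and the default is d
    else
        B = 2^J/P, and the default is an arm with score J
    if the audit is cautious or P² divides k then   (full audit)
        u_a = τ/4 and n_a = P/K for all a
    else                                       (light audit)
        u_a = q_a(x)/4 and n_a = L/u_a² for all a
    y = Probe(B, default, n) and E = Endorse(y, u)
    z(a) = z(a) + 1 for a in E, and z(a) = max{z(a) − 1, 0} otherwise
    if the audit is full then x = y and d = argmax_a dist(x, F_a)
```

**Theorem 3.** *Suppose that the screen fits $\mu$ with margin $\rho$, and that $\mathbb E\sum_{t\le T}c_t\le C$. For every cost $w$ and $T\ge2$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t=1}^Tw(a_t)=O\Big(\ln(KM)\sum_a\frac{w(a)\ln T}{q_a(\mu)^2}+\frac C{\rho+\tau}+\tau\ln T+P^4\Big).$$

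To remove the choice of resolution, Audit-UB climbs a ladder. Phase $m$ runs a fresh copy of Algorithm 2 with $S_m$ on rounds $T_{m-1}+1,\dots,T_m$, where $T_0=0$. Let $P_m$ be the value of $P$ in phase $m$. Given a slow $g$, choose the times so that, for all $m\ge1$,
$$T_{m+1}\ge T_m^2,\qquad P_{m+1}^4\le\min\big\{\sqrt{\ln T_m},\ g\big(\sqrt{\ln T_m}\big)\big\}. \tag{3}$$

**Theorem 4.** *Suppose that $S_m$ fits $\mu$ with margin $\rho$ for all $m\ge m_0$. Let $\tau$ and $q$ belong to the screen in force at round $T\ge2$. For every cost $w$, Audit-UB satisfies*
$$\mathbb E\sum_{t=1}^Tw(a_t)\le O\Big(\ln(KM)\sum_a\frac{w(a)\ln T}{q_a(\mu)^2}+\frac C{\rho+\tau}\Big)+T_{m_0-1}+o(\ln T),$$
*where the last term is independent of $\mu$ and $C$. Moreover, $\tau^{-2}\le4g(T)$ and $C/\tau\le\ln T+2g(C)C$.*

Combining Theorem 4 with Lemma 1 removes the trade-off parameter.

**Corollary 1.** *With the lexicographic ladder, Audit-UB takes only $K$, $M$ and a slow $g$ as input. On every instance and for every objective $i$,*
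$$\mathbb ER^i(T)\le O\Big(\ln(KM)\sum_{\Delta^i(a)>0}\frac{\Delta^i(a)\ln T}{(\Delta^1(a)+\tau)^2}+\frac C{\Delta_{\min}+\tau}\Big)+T_{m_0-1}+o(\ln T),$$
*where $\tau$ is as in Theorem 4 and $m_0=\lceil\log_2(6/D)\rceil$. Its rate is $\ln T+C$ on untied instances and $g(T)\ln T+g(C)C$ on tied instances.*

**Remark 4.** On an untied instance with $\mu^1(a_*)<1$, compare Theorem 4 for $N(T)$ with Theorem 1. The coefficient of $\ln T$ is optimal up to a factor $O(\ln(KM))$, and that of $C$ up to an absolute constant. Bounds that use $\lambda$ can have a better dependence on the gaps. Theorem 1 shows that the pull counts cannot be so improved without prior knowledge.

**Remark 5.** The burn-in $T_{m_0-1}$ is large when $g$ grows slowly. By Remark 2, an algorithm whose corruption coefficient on tied instances is of order $1/\tau$ must wait until $\tau$ is of order $D$. We have not optimized the remainder $P^4$.

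## 6 Classification of Multi-objective Problems

We now consider any problem in the sense of Definition 1, with no continuity or measurability assumption. Recall that a $G_\delta$ set is a countable intersection of open sets.

**Definition 5 (Certificate).** A certificate consists of $G_\delta$ sets $H_a\subseteq Q\setminus W_a$ and upper semicontinuous functions $\sigma_a:Q\to[0,1]$, for $a\in[K]$, such that
$$\text{for every }x\in Q\text{ there is an arm }b\text{ with }\operatorname{Box}(x;\sigma(x))\subseteq H_b.$$
It is *closed* if every $H_a$ is closed. It is *wide* if $\sigma_a>0$ on $W_a$ for every $a$.

Arm $a$ is safe to play on $H_a$. With $\sigma=0$, a certificate is simply a cover of $Q$ by such sets. Width says that a rough estimate of each suboptimal arm is enough to find a safe arm.

**Theorem 5.** *For every problem, the statements in each row below are equivalent. The middle column asks for one algorithm, not given $C$, with the stated guarantee on every $\mu\in\Theta$. Rates involving $g$ are required for every slow $g$.*

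| | There exists | Guarantee | Attainable rate |
|---|---|---|---|
| (i) | a certificate | $\mathbb EN(T)=o(T)$ when $C=0$ | $g(T)\ln T+g(C)C$ |
| (ii) | a wide certificate | $\mathbb EN(T)=O(\ln T)$ when $C=0$ | $\ln T+g(C)C$ |
| (iii) | a closed certificate | $\mathbb EN(T)=o(T)$ whenever $C=o(T)$ | $g(T)\ln T+C$ |
| (iv) | a closed and wide certificate | $\mathbb EN(T)=O(\ln T+C)$ | $\ln T+C$ |

*The rates are attained by Audit-UB, without knowledge of $T$. The certificates are necessary even if the algorithm knows $T$ and faces only Gaussian noise and oblivious adversaries. If $C$ is known, Audit-KB replaces $g(C)C$ by $C$ in (i) and (ii).*

**Remark 6.** Weak guarantees therefore imply strong ones. With finitely many arms, sublinear regret on every instance implies regret arbitrarily close to logarithmic. Tolerance of every sublinear budget implies a linear penalty. For a learnable problem, knowing $C$ is needed for a linear penalty exactly when there is no closed certificate.

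**Remark 7.** If the sets $W_a$ are semialgebraic, then $H_a=Q\setminus W_a$ and $\sigma=0$ form a certificate. So row (i) covers every problem defined by finitely many polynomial comparisons of the means. For arbitrary sets, Theorem 5 is a statistical statement and makes no claim about computation.

The following examples, verified in Appendix F, show that the classes are distinct.

| Problem | Certificate | A wide one | A closed one |
|---|---|---|---|
| Lexicographic, restricted to $\lambda_0\le\lambda$ | yes | yes | yes (the same one) |
| Any Pareto optimal arm is accepted | yes | yes | yes (the same one) |
| Maximize $\mu^2$ subject to $\mu^1\ge\frac12$ | yes | yes | no |
| A suboptimal arm reveals which other arm to play | yes | no | yes |
| Lexicographic, unrestricted, $M\ge2$ | yes | no | no |
| Optimality depends on whether a mean is rational | no | no | no |

## 7 Conclusion and Future Work

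For expected problem-dependent regret, the trade-off parameter can be removed from corrupted lexicographic bandits. The price in the rate is confined to tied instances. There, $\ln T$ is multiplied by an arbitrarily slowly diverging factor, and so is $C$ when it is unknown. Theorem 5 identifies exactly which finite-armed problems pay each of these prices.

Our guarantees hold in expectation, and their lower-order terms are too large for the algorithms to be practical as stated. It remains open to obtain high-probability versions, to remove the factor $\ln(KM)$, and to classify rates below $\ln T$.

## Appendix A: Proof of Theorem 1

Run one algorithm for $t$ rounds in two Gaussian environments. The first has means $x$, and the second has deterministic means $y_s$ in round $s$. Let a $[0,1]$-valued function of the history have expectations $p$ and $p'$ in these environments. The chain rule for relative entropy and the data-processing inequality [Garivier *et al.*, 2019, Lemma 1] give
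$$\tfrac12\,\mathbb E_x\sum_{s\le t}\|x(a_s)-y_s(a_s)\|_2^2\ \ge\ \operatorname{kl}(p,p')\ \ge\ p\ln(1/p')-\ln2, \tag{4}$$
where $\operatorname{kl}$ is the binary relative entropy.

For $0<\varepsilon\le1-\mu^1(a_*)$, obtain $\mu_\varepsilon$ from $\mu$ by raising $\mu^1(a)$ to $\mu^1(a_*)+\varepsilon$. Then $a$ is the only optimal arm of $\mu_\varepsilon$.

(a) Apply (4) to $1-N_a(T)/T$ under $\mu$ and $\mu_\varepsilon$. Here $p\to1$ and $p'\le T^{-1+o(1)}$, so
$$\tfrac12(\Delta^1(a)+\varepsilon)^2\,\mathbb E_\mu N_a(T)\ge(1-o(1))\ln T.$$
Let $T\to\infty$ and then $\varepsilon\to0$.

(b) For each fixed $\varepsilon$, we have $\mathbb E_{\mu_\varepsilon}N_a(T)/T\to1$. By diagonalization, this also holds along some sequence $\varepsilon_T\to0$. The adversary adds $\mu_{\varepsilon_T}-\mu$ in each round. This reproduces the law of the instance $\mu_{\varepsilon_T}$ and costs $(\Delta^1(a)+\varepsilon_T)T$. ∎

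## Appendix B: Screens and Probes

**Proof of Lemma 1.** The sets $F_a$ are closed and the radii are 1-Lipschitz. If $y\in F_a$, then $a$ is lexicographically dominated at $y$, so the sets have empty intersection.

For (F1), let $a$ be suboptimal. Since $D\ge3\tau$, the arm $a_*$ witnesses $\mu\in F_a$. If $\Delta_{\min}>0$, then $\Delta_{\min}=D$, and every $y$ within $D/4$ of $\mu$ has $y^1(a_*)-y^1(a)\ge D/2\ge3\tau$.

For (F2), take $b=a_*$ and $y\in\operatorname{Box}(\mu;q(\mu))$. If $\Delta^1(a')>0$, then
$$y^1(a')-y^1(b)\le2\tau-\Delta^1(a')/2<0.$$
If $\Delta^1(a')=0$, then $y^j(a')-y^j(b)\le2\tau-\Delta^j(a')$ for every $j$. This bound equals $2\tau$ as long as the gaps vanish, and is negative at the first nonzero gap. In neither case can $a'$ witness $y\in F_b$. ∎

**Lemma 2.** *Let $X$ be the total corruption during a call of $\operatorname{Probe}(B,d,n)$, and let $\varepsilon_a\in(0,1]$ be fixed before the call. Conditionally on the past, with probability at least $1-3M\sum_ae^{-n_a\varepsilon_a^2/48}$,*
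$$\|\hat\mu(a)-\mu(a)\|\le\varepsilon_a+2X/B\qquad\text{for all }a.$$

*Proof.* Fix $a$ and $i$. Write $p=n_a/B$ and $\theta=\mu^i(a)$, and let $I_t$ indicate a probe of $a$. Given the past, $I_t$ is independent of $(r_t,c_t)$. For $|\eta|\le1/12$, the inequality $e^v\le1+v+v^2$ on $[-1,1]$ gives
$$\mathbb E\big[e^{\eta(I_tr_t^i(a)-p\theta)}\mid\text{past}\big]\le\exp\Big(p\big(e^{\eta\theta+\eta^2/2}-1-\eta\theta\big)\Big)\le e^{3p\eta^2}.$$
Taking $\eta=\pm\varepsilon_a/12$ shows that $|\sum_tI_tr_t^i(a)-n_a\theta|\le n_a\varepsilon_a/2$, except with probability $2e^{-n_a\varepsilon_a^2/48}$.

Since $e^c-1\le2c$ on $[0,1]$, the process $\exp(\sum_t(I_t-2p)c_t)$ is a supermartingale. Hence $\sum_tI_tc_t\le2pX+n_a\varepsilon_a/2$, except with probability $e^{-n_a\varepsilon_a/2}$. Add the two bounds, divide by $n_a$, and take a union bound. Clipping cannot increase the error. ∎

Now let a screen fit $\mu$ with margin $\rho$, and fix an arm $b$ as in (F2). By (F1), $b$ is optimal. We use three facts.

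- **(E1)** If $\|\hat\mu(a)-\mu(a)\|\le u_a+\rho$ for all $a$, no suboptimal arm is endorsed. Indeed, $\operatorname{Box}(\hat\mu;u)$ contains a point within $\rho$ of $\mu$.
- **(E2)** If $\|\hat\mu(a)-\mu(a)\|\le u_a\le q_a(\mu)/2$ for all $a$, then $b$ is endorsed. Indeed, $\operatorname{Box}(\hat\mu;u)\subseteq\operatorname{Box}(\mu;q(\mu))$.
- **(E3)** If $\|x-\mu\|\le\tau^2$, then $q_a(\mu)/8\le q_a(x)/4\le q_a(\mu)/2$. Indeed, $q_a(x)$ and $q_a(\mu)$ are at least $\tau$ and differ by at most $\tau$.

## Appendix C: Proof of Theorem 2

Set corruption after round $T$ to zero and complete the last epoch. Let $k_0$ be such that the screens of all epochs $k\ge k_0$ fit $\mu$. Epochs $1,\dots,k_0$ last at most $c(\mu)(C+1)$ rounds in total. Fix $k\ge k_0$. Every block of this epoch has $2X/B_k\le\tau^2/8$.

*Default arms.* Apply Lemma 2 with $\varepsilon_a=u_a/2\ge\tau/8$ to the second call of Probe, and to the third if it occurs. Except with probability $2e^{-2^{k+2}}$, all their errors are at most $u_a$. By (E1), neither call then endorses a suboptimal arm. By (E2), the third call endorses $b$ if it occurs. So the next default is optimal. The total expected cost of later defaults is at most
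$$\sum_k6B_{k+1}e^{-2^{k+2}}=O\big(K\ln(KM)(C+1)\big).$$

*Probes.* Since $\tau^4\ge2^{-4-k/2}$, Lemma 2 with $\varepsilon_a=\tau^2/2$ gives $\|x-\mu\|\le\tau^2$, except with probability $3KM\exp(-2^{k/2}/4)$. In that case, by (E3) and $q_a\le2$, the probes of the first two calls have expected cost $O(\ell_k\sum_aw(a)/q_a(\mu)^2)$. By (E2), the third call then occurs with probability at most $e^{-2^{k+2}}$.

Any call makes at most $16K\ell_k/\tau^2=O(K\ln(KM)4^k)$ probes in expectation. The exceptional cases thus contribute a convergent series depending only on $K$ and $M$. Finally, an epoch that begins by round $T$ has $2^{k-1}\le\log_2T$, so these epochs satisfy $\sum_k\ell_k=O(\ln(KM)\ln T)$. Since radii are nonincreasing along the ladder, the claim follows. ∎

## Appendix D: Proofs of Theorems 3 and 4

### Proof of Theorem 3

Set corruption after round $T$ to zero and complete the last audit. Let $\mathcal K$ be the set of audits that begin by round $T$, and let $\kappa=\mathbb E|\mathcal K|\le T$. Whether $k\in\mathcal K$ is determined before audit $k$.

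Write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on the history before audit $k$. Let $B_k$ be its length, $X_k$ its corruption, and $e_k=\mathbb E_kX_k$. Then $\mathbb E\sum_{k\in\mathcal K}e_k\le C$. Let $z_k$ and $J_k$ be the scores and the top score at its start. Always $B_k=\max\{P^4,2^{J_k}/P\}$. By (2), also $L/u_a^2\le n_a\le P/K$.

**Step 1: one audit.** Call a light audit *misled* if it uses an $x$ with $\|x-\mu\|>\tau^2$. Lemma 2 with $\varepsilon_a=u_a/2$ fails with probability at most $1/6$. Since $u_a/2\ge\tau/8$, facts (E1)–(E3) and Markov's inequality for $X_k$ give
$$\mathbb P_k(\text{a suboptimal arm is endorsed})\le\frac16+\frac{16e_k}{(\rho+\tau)B_k}, \tag{5}$$
$$\mathbb P_k(b\text{ is not endorsed})\le\frac16+\xi_k,\qquad\xi_k=\mathbb I(k\text{ is misled})+\frac{16e_k}{\tau P^4}. \tag{6}$$

In a full audit, Lemma 2 with $\varepsilon_a=\tau^2/4$ fails with probability at most $P^{-6}$. Hence the new $x$ satisfies
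$$\mathbb P_k(\|x-\mu\|>\tau^2)\le P^{-6}+\frac{3e_k}{\tau^2P^4}. \tag{7}$$

Put $s=\|x-\mu\|$. If $s\le\rho$, then $x\in F_a$ for every suboptimal $a$, while $x$ has positive distance from some other $F_{a'}$. If $s<\tau/2$, then $\operatorname{dist}(x,F_a)<\tau/2<\operatorname{dist}(x,F_b)$ for every suboptimal $a$. In both cases the new reserve arm is optimal. Otherwise $s\ge\max\{\rho,\tau/2\}$, and the event of Lemma 2 implies $2X_k/B_k\ge s/2\ge(\rho+\tau)/6$. Therefore
$$\mathbb P_k(\text{the new reserve arm is suboptimal})\le P^{-6}+\frac{12e_k}{(\rho+\tau)P^4}. \tag{8}$$

**Step 2: the number of audits.** Each value of $x$ is used by fewer than $P^2$ light audits. By (7) and $P\ge19/\tau^2$,
$$\Gamma:=\mathbb E\sum_{k\in\mathcal K}\xi_k\le\frac\kappa{P^4}+\frac{19C}{\tau^2P^2}\le\frac\kappa{P^4}+\frac CP. \tag{9}$$

Fix an integer $h\ge0$. Define $\psi(z)=h+2-z$ for $z\le h+1$, and $\psi(z)=2^{h+1-z}$ for $z\ge h+1$. An upward step from $z$ lowers $\psi$ by $\gamma(z)=\min\{1,2^{h-z}\}$. A downward step raises it by at most $2\gamma(z)$. By (6),
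$$\mathbb E_k\psi(z_{k+1}(b))-\psi(z_k(b))\le-\tfrac12\gamma(z_k(b))+3\xi_k.$$
Summing over $\mathcal K$ and using $\psi\ge0$ yields
$$\mathbb E\,\#\{k\in\mathcal K:z_k(b)\le h\}\le2h+4+6\Gamma. \tag{10}$$

If $k\in\mathcal K$ and $k\ge1$, then $B_{k-1}<T$, so $J_k\le\log_2(PT)+1$. Thus (10) with $h=\lfloor\log_2(PT)\rfloor+1$ counts all of $\mathcal K$. Together with (9), it gives
$$\kappa=O\big(\ln(PT)+C/P\big). \tag{11}$$
With $h=5\log_2P$, it bounds the expected number of cautious audits by $O(\ln P+\Gamma)$.

**Step 3: the cost of probes.** By (E3), the probes of a light audit that is not misled have expected cost at most
$$\nu=\min\Big\{P,\ 64L\sum_aw(a)/q_a(\mu)^2\Big\}.$$
By (11), these audits contribute $O(\nu\ln T+P\ln P+C)$.

Every other audit is cautious, misled, or has an index divisible by $P^2$. Their expected number is $O(\ln P+\Gamma+\kappa/P^2)$, and each makes at most $P$ probes in expectation. They contribute $O(P\ln P+\kappa/P+C)$.

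**Step 4: the cost of reserve arms.** A cautious audit is full and so recomputes the reserve arm. Each computed reserve arm is therefore the default in at most one cautious audit, whose length is $P^4$. Counting the initial reserve arm and using (8), the cost is at most
$$P^4+\kappa/P^2+12C/(\rho+\tau).$$

**Step 5: the cost of suboptimal leaders.** We may assume that a suboptimal arm exists. Let $\Phi_k=\max_{a\notin A_*(\mu)}2^{z_k(a)}$, so $\Phi_k\le PB_k$. If no suboptimal arm is endorsed, then $\Phi_{k+1}\le(\Phi_k+1)/2$. In every case $\Phi_{k+1}\le2\Phi_k$. By (5),
$$\mathbb E_k\Phi_{k+1}\le\frac34\Phi_k+\frac12+\frac{24Pe_k}{\rho+\tau}.$$
A noncautious audit with a suboptimal default has length $\Phi_k/P$. Summing the last inequality from $\Phi_0=1$ bounds the expected total length of these audits by
$$\frac1P\,\mathbb E\sum_{k\in\mathcal K}\Phi_k\le\frac{4+2\kappa}P+\frac{96C}{\rho+\tau}.$$

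Add Steps 3–5 and use (11), $1/P\le\tau$ and $\rho+\tau\le2$. ∎

### Proof of Theorem 4

Let round $T$ lie in phase $n$. The phases before $m_0$ cost at most $T_{m_0-1}$. Apply Theorem 3 to each remaining phase, with the expected corruption of that phase in place of $C$. These expectations sum to at most $C$.

For $m<n$, condition (3) gives $\ln T_m\le2^{m+1-n}\ln T$. Hence $\sum_{m\le n}\ln\min\{T,T_m\}\le3\ln T$. Since radii and resolutions are nonincreasing, this gives the two main terms. The remainders sum to
$$O\big(n2^{-n}\ln T+P_1^4+n\sqrt{\ln T}\big).$$
This is $o(\ln T)$, because $n\to\infty$ and $n=O(\ln\ln T)$.

The last two claims are immediate in phase 1, where $\tau=1/2$. Otherwise put $s=\sqrt{\ln T_{n-1}}$. By (2) and (3), $\tau^{-2}\le\min\{s,g(s)\}\le g(T)$. If $C\le s$, then $C/\tau\le s^2\le\ln T$. If $C>s$, then $C/\tau\le g(C)C$. ∎

## Appendix E: Proof of Theorem 5

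In each row, the rate implies the guarantee: take $g(v)=\sqrt{1+v}$. We show that the certificate implies the rate, and that the guarantee implies the certificate.

### From certificates to rates

**Lemma 3.** *Every certificate yields a ladder with radii $q^m_a\ge\sigma_a+\tau_m$ such that, for each $\mu\in\Theta$ with a suboptimal arm, all but finitely many screens fit $\mu$ with margin*
$$\rho(\mu)=\tfrac12\min_{a\notin A_*(\mu)}\operatorname{dist}(\mu,H_a).$$

*Proof.* Define
$$q_a^m(x)=\tau_m+\max_{y\in Q}\big(\sigma_a(y)-\|x-y\|/\tau_m\big).$$
The maximum exists by upper semicontinuity. These functions are $(1/\tau_m)$-Lipschitz, nonincreasing in $m$, and lie between $\sigma_a+\tau_m$ and 2. Every maximizer is within $\tau_m$ of $x$. Upper semicontinuity therefore gives
$$\limsup_mq_a^m(x_m)\le\sigma_a(x)\qquad\text{whenever }x_m\to x, \tag{12}$$
also along subsequences.

Write $Q\setminus H_a$ as an increasing union of closed sets $F_{a,k}$, $k\ge1$. Enlarge $F_{a,k}$ to include $\{y:\operatorname{dist}(y,H_a)\ge1/k\}$, and put $F_{a,0}=\emptyset$. Say that $m$ *handles* $k$ if every $x\in Q$ has an arm $b$ with $\operatorname{Box}(x;q^m(x))\cap F_{b,k}=\emptyset$.

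Each $k$ is handled by all large $m$. Otherwise, along a sequence $m\to\infty$, there are points $x_m$ and, for every $b$, points $y_{m,b}\in\operatorname{Box}(x_m;q^m(x_m))\cap F_{b,k}$. By compactness, pass to a subsequence on which all these points converge. By (12), the limits satisfy $y_b\in\operatorname{Box}(x;\sigma(x))\setminus H_b$ for every $b$. This contradicts Definition 5.

Let $k(m)$ be the largest $k\le m$ handled by $m$, so that $k(m)\to\infty$. The screen $S_m$ has radii $q^m$ and sets $F_{a,k(m)}$. These sets have empty intersection because the $H_a$ cover $Q$. Condition (F2) holds by construction.

For (F1), let $a$ be suboptimal at $\mu$. Then $\mu\notin H_a$, so $\mu\in F_{a,k}$ for large $k$. If $\rho(\mu)>0$, the ball of that radius around $\mu$ lies in $F_{a,k}$ once $k\ge1/\rho(\mu)$. ∎

Apply Theorem 4 to this ladder, with $w$ the indicator of the suboptimal arms. In general its two main terms are $O(g(T)\ln T)$ and $O(\ln T+g(C)C)$. If the certificate is wide, then $q_a(\mu)\ge\sigma_a(\mu)>0$ for suboptimal $a$, so the first term is $O(\ln T)$. If it is closed, then $\rho(\mu)>0$, so the second is $O(C)$. This proves all four rates. Theorem 2 and Remark 3 give the claim for known $C$.

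### From guarantees to certificates

Fix an algorithm, possibly depending on the horizon. It can be run with Gaussian noise on any $x\in Q$, even outside $\Theta$. Let $n_a(x,T)=\mathbb E_xN_a(T)$ at horizon $T$ without corruption. This is continuous in $x$, by the chain rule and Pinsker's inequality.

**Row (i).** Take $\sigma=0$ and
$$H_a=\{x:n_a(x,T)>T/(2K)\text{ for infinitely many }T\}.$$
These are $G_\delta$ sets. They cover $Q$ because $\sum_an_a(x,T)=T$. The guarantee makes $H_a$ disjoint from $W_a$.

**Row (iii).** Take $\sigma=0$ and
$$H_a=\bigcap_{k\ge1}\operatorname{closure}\Big(\bigcup_{T\ge k}\{x:n_a(x,T)\ge T/K\}\Big).$$
These closed sets cover $Q$. Suppose that $\mu\in H_a\cap W_a$. Then there are $x_j\to\mu$ and $t_j\to\infty$ with $n_a(x_j,t_j)\ge t_j/K$. At horizon $t_j$, the adversary adds $x_j-\mu$ in each round. Its budget is $o(t_j)$ and $\mathbb EN(t_j)\ge t_j/K$, contradicting the guarantee.

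**Radii for rows (ii) and (iv).** Define
$$\varphi_a(x)=\sup_{T\ge2}\frac{n_a(x,T)}{\ln T}\in[0,\infty],\qquad\sigma_a(x)=\big(4K^2M(1+\varphi_a(x))\big)^{-1/2}.$$
The function $\varphi_a$ is lower semicontinuous, and the guarantee makes it finite on $W_a$. Hence $\sigma_a$ is upper semicontinuous and positive on $W_a$. For a given $x$ and horizon $T$, put
$$G(t)=\frac M2\sum_a\sigma_a(x)^2\,\mathbb E_xN_a(t),\qquad\text{so that }G(T)\le\frac{\ln T}{8K}.$$
Let $y\in\operatorname{Box}(x;\sigma(x))$, let $0\le t_0\le t\le T$, and suppose that $\mathbb E_xN_b(t)\ge t/K$. Consider the environment with means $x$ through round $t_0$ and means $y$ afterwards. The left side of (4) is at most $G(t)-G(t_0)$. In that environment, therefore,
$$\frac{\mathbb EN_b(t)}t\ge2^{-K}\exp\big(-K(G(t)-G(t_0))\big). \tag{13}$$

**Row (ii).** Take $H_a=\{x:\varphi_a(x)=\infty\}$, a $G_\delta$ set disjoint from $W_a$. Given $x$, choose $b$ with $n_b(x,T)\ge T/K$ for infinitely many $T$. For these $T$ and any $y\in\operatorname{Box}(x;\sigma(x))$, inequality (13) with $t_0=0$ and $t=T$ gives $n_b(y,T)\ge2^{-K}T^{7/8}$. So the whole box lies in $H_b$.

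**Row (iv).** Fix $x$ and put $\alpha=\ln2/(8K)$. At horizon $2^n$, let $k=k(n)\in\{0,\dots,n\}$ minimize $G(2^k)-2\alpha k$. The minimum is at most $-\alpha n$ and $G\ge0$, so $k\ge n/2$. Minimality also gives
$$G(2^k)-G(2^{k-j})\le2\alpha j\qquad\text{for }0\le j\le k. \tag{14}$$
Choose an arm $b(x)$ with $\mathbb E_xN_{b(x)}(2^{k(n)})\ge2^{k(n)}/K$ for infinitely many $n$. Define
$$H_b=\operatorname{closure}\Big(\bigcup_{x:\,b(x)=b}\operatorname{Box}(x;\sigma(x))\Big).$$
It remains to prove that $H_b\cap W_b=\emptyset$.

Suppose that $\mu$ lies in this intersection, and fix $j\ge1$. Choose $x$ with $b(x)=b$ and $y\in\operatorname{Box}(x;\sigma(x))$ with $\|y-\mu\|\le2^{-j}$. Take a large $n$ from the sequence that defines $b(x)$. On the instance $\mu$, the adversary shifts the means to $x$ through round $2^{k-j}$, shifts them to $y$ until round $2^k$, and then stops. Its budget is at most $2^{k+1-j}$. By (13), (14) and the guarantee,
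$$2^{-K-j/4}\le\frac{\mathbb EN_b(2^k)}{2^k}\le c(\mu)\big(n2^{-n/2}+2^{1-j}\big).$$
Letting $n\to\infty$ gives $2^{3j/4}\le2^{K+1}c(\mu)$. Since $j$ was arbitrary, this is a contradiction. ∎

## Appendix F: The Examples

*Known trade-off and Pareto optimality.* Take positive weights $\omega_i$ that sum to 1, and put $v_a(x)=\sum_i\omega_ix^i(a)$. Let $\sigma_a=\max_{a'}v_{a'}-v_a$ and $H_a=\{\sigma_a=0\}$. A maximizer of $v$ at $x$ remains one throughout $\operatorname{Box}(x;\sigma(x))$. So this is a closed and wide certificate whenever every maximizer is optimal on $\Theta$. That holds for Pareto optimality with any such weights.

Under (1), take $\omega_i$ proportional to $(3\max\{\lambda,1\})^{-i}$. For a suboptimal arm $a$, put $d_i=\omega_i\Delta^i(a)$. Then $-d_i\le\sum_{j<i}3^{j-i}d_j^+$, where $d^+=\max\{d,0\}$. It follows that $\sum_id_i\ge\frac12\sum_id_i^+>0$, so $a$ is not a maximizer.

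*A constraint.* Let $M=2$, call $a$ feasible if $x^1(a)\ge\frac12$, and let $\Theta$ consist of the instances with a feasible arm. Take $H_a=Q\setminus W_a$ and
$$\sigma_a(x)=\tfrac12\max\Big\{0,\ \tfrac12-x^1(a),\ \max_{a'\text{ feasible}}\big(x^2(a')-x^2(a)\big)\Big\}.$$
This function is positive on $W_a$, and it is upper semicontinuous because feasibility is a closed condition. If $x\notin\Theta$, its box misses $\Theta$. If $x\in\Theta$, the optimal arms have radius zero, and each other arm stays infeasible or worse throughout the box. So the certificate is wide.

Now give arm 1 the means $(\frac12,1)$ and all other arms $(1,0)$. Only arm 1 is optimal, but this instance is a limit of points of $W_1$. In a closed certificate, some $H_a$ with $a\ne1$ would contain it, which is impossible.

*An informative arm.* Let $K=3$, $M=1$ and $\Theta=Q$. Arm 1 is optimal when $\mu(3)\ge\frac12$, arm 2 is optimal when $\mu(3)\le\frac12$, and arm 3 is never optimal. The two half-cubes, with $H_3=\emptyset$ and $\sigma=0$, form a closed certificate. At $\mu(3)=\frac12$, any box with $\sigma_3>0$ meets all of $W_1,W_2,W_3$, so no certificate is wide.

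*Unrestricted lexicographic order.* A certificate exists by Remark 7. Theorem 1 and rows (ii) and (iii) of Theorem 5 rule out wide and closed ones.

*Rational means.* Let $K=2$ and $\Theta=Q$. Only arm 1 is optimal when $\mu^1(1)$ is rational, and only arm 2 is optimal otherwise. A certificate would force $H_1=\{x:x^1(1)\in\mathbb Q\}$. This set is dense and meager, so it is not $G_\delta$ by the Baire category theorem. ∎
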